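\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\maxent}{\textsc{MaxEnt}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{An Analytical Form for Most Likely Matrices\\ with Arbitrary Fixed Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Suppose that the row and column sums of a non-negative $n \times m$ matrix
  are known, together with the values of some of its elements. The most likely
  such matrix, in the usual maximum entropy approximation, has a finite formula
  for special patterns of known elements. For symmetric sums and fixed diagonal
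  blocks, each carrying less than a third of the remaining total, Oikonomou
  expressed it through the root of one equation. We give a formula that needs
  none of these restrictions. Every unknown element is the sum of a series that
  starts with the gravity model and whose terms are explicit polynomials in the
  data. The series converges absolutely for every pattern of fixed elements and
  all consistent sums.

  We also determine its accuracy. The error after $N$ terms is
  $O(N^{-1/\min(n,m)})$, with a constant depending on the data, and this
  exponent is best possible. Convergence is geometric for all the elements
  exactly when the data force no unknown element to vanish. If the fixed
  elements take up at most a weighted fraction $\alpha<1/2$ of each row and
  column, there is a geometric bound independent of the size of the matrix. The
  threshold $1/2$ is sharp, and for $\alpha \leqslant 1/4$ the best ratio is
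  $4\alpha(1-\alpha)$.
\end{abstract}

\section{Introduction}

Think of traffic flowing from $n$ origins to $m$ destinations, or of a
population classified by two attributes. Often the totals of the rows and
columns of the resulting matrix are on record while the matrix itself is not.
Usually a few elements are known too: a node sends nothing to itself, some
links have been measured, some combinations of attributes cannot occur. These
elements may lie anywhere, and what a node sends need not equal what it
receives. We ask for a formula for the remaining elements.

\paragraph{Most likely matrices and maximum entropy}

An integer matrix with total $s$ arises from $s!/\prod_{i,j} x_{ij}!$
assignments of $s$ distinguishable units to its cells. As in \cite{Oik}, we
apply Stirling's approximation to this count and let the elements be real. So
throughout the paper the \emph{most likely} or \maxent{} matrix is the one that
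maximizes $-\sum_{i,j} x_{ij}\ln x_{ij}$ under the constraints. With row sums
$u_i$, column sums $v_j$ and nothing else, it is the gravity model $u_iv_j/s$.

Fixing elements couples all the rows and columns. The most general result on
this in \cite{Oik} (\S7.2 and \S7.4 there) assumes that the matrix is square
with $u_i=v_i$, that the fixed elements form diagonal blocks, and that the rows
of each block carry less than $1/3$ of the total that is not fixed. The
elements are then functions of the root of one equation. That root is expanded
about an initial guess, and the accuracy of the resulting expansions is left
open.

\paragraph{Summary and background}

Theorem~\ref{th:main} in \S\ref{sec:fixed} removes all three assumptions. For
any consistent data it gives each unknown element as an absolutely convergent
series with explicit terms. No root has to be found and no starting value is
needed. The theorem also settles the accuracy of the series: it gives the
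worst-case order of the error, an exact criterion for geometric convergence,
and error bounds independent of $n$ and $m$ when the third just mentioned is
replaced by any fraction below one half. The series comes from switching on the
fixed elements gradually with a parameter $t$. In \S\ref{sec:complex} we show
that no singularity occurs in the half-plane $\re t<1$. In \S\ref{sec:conv} we
analyze the point $t=1$, which is our problem, and in \S\ref{sec:load} we
continue past it. Upper bounds on sums and elements are treated in
\S\ref{sec:bounds}, provided that the total and the binding bounds are known.
The proofs of the auxiliary results are in the Appendix.

In statistics our matrix is the fit of the quasi-independence model
\cite{Goo}; the zero diagonal with non-symmetric sums was studied in
\cite{Wag}, \cite{MT}. The formulas closest to ours are of two kinds. Coons and
Sullivant \cite{CS} showed that the fit is a rational function of the data
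exactly when the graph of the unknown cells is doubly chordal bipartite. For
scalings of positive matrices, Rowland and Wu \cite{RW} studied the polynomial
equation satisfied by an element (see \cite{CoSt} for its general form); for
generic weights the algebraic degree is $\binom{n+m-2}{m-1}$, see \cite{CHKO}.
Our series is not tied to a pattern, allows zeros, and always gives the
non-negative solution.

Numerically, the problem is solved by iterative scaling \cite{Ide}, and we do
not offer the series as a faster algorithm. For doubly stochastic scaling, He
\cite{He} found a transition at density $1/2$ in the speed of the iteration,
which parallels our threshold. The strategy of expanding about the all-ones
matrix and excluding complex singularities is the one Barvinok \cite{Bar} uses
for permanents. His regions cover positive matrices, and 0-1 matrices with up
to about 7\% zeros in each row and column; for the \maxent{} matrix we reach
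every pattern of zeros. Other borrowed ideas are credited where they are used.

\section{Specified row and column sums, arbitrary fixed elements}
\label{sec:fixed}

\subsection{The problem}

Subtract the fixed elements from the row and column sums, discard the rows and
columns that have nothing left, and divide by the remaining total. This leaves
positive numbers $r_1,\ldots,r_n$ and $c_1,\ldots,c_m$ with
$\sum_i r_i=\sum_j c_j=1$. We assume $n,m\geqslant 2$, as otherwise there is
nothing to find. Let $z_{ij}=1$ if the cell $(i,j)$ is fixed, and $z_{ij}=0$ if
it is not.

It will be useful in \S\ref{sec:bounds} to allow any $z_{ij}\in[0,1]$, so we do
this from the start. A cell is \emph{free} if $z_{ij}<1$. A matrix
$X\geqslant 0$ is \emph{feasible} if it has row sums $r_i$ and column sums
$c_j$ and vanishes outside the free cells. The data are \emph{consistent} if a
feasible matrix exists. In that case $\hat X$ denotes the unique solution of
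\begin{equation}
  \label{eq:problem}
  \text{maximize}\quad -\sum_{(i,j)\ \text{free}} x_{ij}\ln\frac{x_{ij}}{1-z_{ij}}
  \qquad\text{over all feasible } X.
\end{equation}
For a 0-1 matrix $Z$ this is the \maxent{} problem. In general it is the
problem of scaling the non-negative matrix $J-Z$ to the given sums, where $J$
is the matrix of all ones.

\subsection{Reduction to one equation}

For $t\in\mathbb{C}$, call a complex matrix $Y$ of rank one a \emph{solution at
$t$} if the matrix with elements
\begin{equation}
  \label{eq:xy}
  x_{ij}=(1-tz_{ij})\,y_{ij}
\end{equation}
has row sums $r_i$ and column sums $c_j$. At $t=0$ the only solution is the
gravity model $r_ic_j$. Proposition~\ref{prop:half} will show that it belongs
to a holomorphic family of solutions $Y(t)=\sum_k Y^{(k)}t^k$. Here we compute
the coefficients.

Let $p_i$, $q_j$ and $K$ be the row sums, the column sums and the total of
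$Y(t)$. Since the rank is one, $y_{ij}=p_iq_j/K$. As $K(0)=1$, we may use
$\xi=t/K$ as a coordinate near 0, and the constraints become
\begin{equation}
  \label{eq:pq}
  p_i=r_i+\xi p_i\sum_j z_{ij}q_j,\qquad q_j=c_j+\xi q_j\sum_i z_{ij}p_i.
\end{equation}
These equations determine the power series $p_i(\xi)$ and $q_j(\xi)$ term by
term. To describe them, label the vertices of a rooted plane tree alternately
by rows and columns, with repetitions allowed. Give a vertex labelled by row
$i$ the weight $r_i$, one labelled by column $j$ the weight $c_j$, and an edge
between them the weight $z_{ij}$. The weight of the tree is the product of all
these. Splitting a tree at its root shows that the coefficient of $\xi^d$ in
$p_i$ is the total weight of the trees with $d$ edges and root label $i$, and
likewise for $q_j$. Write
\[
  P(\xi)=\sum_i p_i(\xi)=1+\pi_1\xi+\pi_2\xi^2+\cdots,\qquad
  p_i(\xi)q_j(\xi)=\sum_{d\geqslant0}T^{(d)}_{ij}\xi^d .
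\]
Then $K=P(\xi)$, so for every pattern $Z$ we are left, near $t=0$, with the
single equation
\begin{equation}
  \label{eq:one}
  \xi P(\xi)=t.
\end{equation}
Equations like (\ref{eq:pq}) are familiar from random matrix theory
\cite{AEK}, and the inversion of (\ref{eq:one}) is the passage from moments to
free cumulants \cite{NS}. Substituting $t=\xi P(\xi)$ in Cauchy's formula,
\[
  y^{(k)}_{ij}=[\xi^k]\;p_iq_j\,\frac{P+\xi P'}{P^{k+2}}
  =[\xi^k]\;p_iq_j\Bigl(P^{-k-1}-\frac{\xi}{k+1}\bigl(P^{-k-1}\bigr)'\Bigr),
\]
where $[\xi^k]$ extracts a coefficient. The binomial series for $P^{-k-1}$ now
gives
\begin{equation}
  \label{eq:coef}
  y^{(k)}_{ij}=\sum_{d=0}^{k}\frac{d+1}{k+1}\,T^{(d)}_{ij}
  \sum_{\ell=0}^{k-d}(-1)^{\ell}\binom{k+\ell}{\ell}
  \sum_{\substack{k_1+\cdots+k_\ell=k-d\\ k_1,\ldots,k_\ell\geqslant1}}
  \pi_{k_1}\cdots\pi_{k_\ell}.
\end{equation}
For $\ell=0$ the last sum is 1 if $d=k$ and 0 otherwise. Thus $y^{(k)}_{ij}$ is
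a polynomial in $r$, $c$, $Z$, homogeneous of degree $k$ in $Z$. The first
three are
\begin{gather*}
  y^{(0)}_{ij}=r_ic_j,\qquad
  y^{(1)}_{ij}=r_ic_j\bigl((Zc)_i+(Z^Tr)_j-r^TZc\bigr),\\
  y^{(2)}_{ij}=T^{(2)}_{ij}-2\pi_1T^{(1)}_{ij}+(2\pi_1^2-\pi_2)\,r_ic_j .
\end{gather*}

\subsection{The solution}

So far $t$ has been small. Our main result is that we may always put $t=1$. Say
that the data have \emph{load at most $\alpha$} if
\begin{equation}
  \label{eq:load}
  \forall i\quad\sum_j z_{ij}c_j\leqslant\alpha,\qquad\qquad
  \forall j\quad\sum_i z_{ij}r_i\leqslant\alpha .
\end{equation}

\begin{theorem}
  \label{th:main}
  Let $Z\in[0,1]^{n\times m}$ and the positive sums $r,c$ be consistent, and
  let $y^{(k)}_{ij}$ be given by (\ref{eq:coef}).
  \begin{enumerate}[(a)]
    \item For every free cell,
    \begin{equation}
      \label{eq:series}
      \hat x_{ij}=(1-z_{ij})\sum_{k=0}^{\infty}y^{(k)}_{ij}.
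    \end{equation}
    The series converges absolutely, and its remainder after $N$ terms is
    $O(N^{-1/\min(n,m)})$, with a constant that depends on the data.

    \item The terms of (\ref{eq:series}) decay geometrically for all free cells
    if and only if some feasible matrix is positive on all free cells.

    \item If the load is at most $\alpha$, where $0<\alpha<1/2$, then for all
    $i,j,k$
    \[
      |y^{(k)}_{ij}|\leqslant C\,r_ic_j\,\rho^k,\qquad
      \rho=\begin{cases}
        4\alpha(1-\alpha), & \alpha\leqslant1/4,\\
        \alpha+\sqrt{\alpha}, & 1/4<\alpha\leqslant3/8,\\
        \bigl(1+(1-2\alpha)^4\bigr)^{-1/2}, & 3/8<\alpha<1/2 .
      \end{cases}
    \]
    Here $\rho<1$. We may take $C=9$ if $\alpha\leqslant3/8$, and in all cases
    $C$ depends only on $\alpha$. So the remainder after $N$ terms is at most
    $Cr_ic_j\rho^N/(1-\rho)$.
  \end{enumerate}
\end{theorem}

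Parts (a) and (b) are proved in \S\ref{sec:conv}, and part (c) in
\S\ref{sec:load}. Examples~\ref{ex:tri} and \ref{ex:cat} show that the exponent
in (a), the threshold $1/2$, and the ratio $4\alpha(1-\alpha)$ cannot be
improved.

\begin{example}
  \label{ex:diag}
  Let $n=m$ and fix the diagonal. Then (\ref{eq:pq}) splits into quadratic
  equations, and (\ref{eq:one}) reads
  \[
    \sum_i\sqrt{(1-(r_i+c_i)\xi)^2-4r_ic_i\xi^2}=n-2t .
  \]
  With $r=c$, $t=1$ and $\xi=1/\lambda^2$, this is the equation of
  \cite[\S7.2]{Oik}. The hypothesis made there, and in the version for blocks,
  says precisely that the load is below $1/3$. In that whole range
  Theorem~\ref{th:main}(c) applies with $C=9$ and $\rho<0.911$, whatever the
  size of the matrix.

  Beyond that range the root may not exist. For $r=c=(0.45,0.275,0.275)$ the
  sum of the three square roots is at least $2\sqrt{7/18}>1$ wherever they are
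  all real. The series (\ref{eq:series}) is unaffected and converges
  geometrically.
\end{example}

\section{Complex values of the parameter}
\label{sec:complex}

A complex solution could cease to depend holomorphically on $t$ by escaping to
infinity or by meeting another solution. We rule out both with an inequality
for the two largest singular values $\sigma_1\geqslant\sigma_2$ of a scaled
matrix. Let
\[
  \Omega=\{t\in\mathbb{C}:\re t<1\},\qquad \tau(t)=\frac{t}{2-t}.
\]
The map $\tau$ takes $\Omega$ conformally onto the unit disc.

\begin{lemma}
  \label{le:gap}
  If $Z\in[0,1]^{n\times m}$, $t\in\Omega$, and $D_1,D_2$ are any complex
  diagonal matrices, then $M=D_1(J-tZ)D_2$ satisfies
  $\sigma_2(M)\leqslant|\tau(t)|\,\sigma_1(M)$.
\end{lemma}

For real $t$ this is an inequality of Hopf's type \cite{Hop}. Spectral gaps for
complex matrices were obtained by Rugh \cite{Rug} and Dubois \cite{Dub} from
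invariant cones. But for a general pattern the criterion of
\cite[Theorem~1.1]{Dub} fails at points of the unit disc close to $t=1$, and we
need all of that disc.

\begin{proposition}
  \label{prop:half}
  For any $Z\in[0,1]^{n\times m}$ and any positive $r,c$ summing to 1, there is
  a holomorphic function $Y(t)$ on $\Omega$ whose value at each $t$ is a
  solution at $t$. Its elements are algebraic functions of $t$. For real $t<1$
  it is the unique solution with positive elements.
\end{proposition}

Consistency is not needed here. The half-plane cannot be enlarged even for
consistent data, as the next example shows; Example~\ref{ex:tri} takes care of
the point $t=1$.

\begin{example}
  Fix the diagonal of a $2\times2$ matrix with $r=(a,1-a)$, $c=(1-a,a)$ and
  $a\neq1/2$. By (\ref{eq:xy}), $x=x_{11}=x_{22}$ satisfies
  $x^2=(1-t)^2(a-x)(1-a-x)$. This has branch points at
  $t=1\pm2\mathrm{i}\sqrt{a(1-a)}/|1-2a|$. As $a$ varies, they cover the whole
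  line $\re t=1$ except for the point 1.
\end{example}

For part (c) we will need a bound on $Y(t)$ that ignores the size of the
matrix.

\begin{proposition}
  \label{prop:bound}
  For $t\in\Omega$ we have $|t\,y_{ij}(t)|\leqslant8\,\Gamma(t)^4r_ic_j$, where
  $\Gamma=(1+|\tau|)^2/(1-|\tau|)^2$.
\end{proposition}

\section{Consistent information}
\label{sec:conv}

The closed unit disc lies in $\Omega$ except for the point $t=1$, so the
convergence of (\ref{eq:series}) is decided there. Let $X(t)$ correspond to
$Y(t)$ by (\ref{eq:xy}), and let $L=\min(n,m)$.

\begin{proposition}
  \label{prop:limit}
  If the data are consistent, then $X(t)-\hat X=O\bigl((1-t)^{1/L}\bigr)$ as $t$
  increases to 1 through real values.
\end{proposition}

\begin{proposition}
  \label{prop:reg}
  If some feasible matrix is positive on all free cells, then $Y(t)$ extends
  holomorphically to a neighborhood of $t=1$.
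\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
  Fix a free cell and put $f(t)=y_{ij}(t)-\hat x_{ij}/(1-z_{ij})$. Being
  algebraic, $f$ has a convergent expansion in fractional powers of $1-t$ near
  $t=1$. This continues $f$ to a disc about 1 slit along $t\geqslant1$.
  Together with $\Omega$, the slit disc covers $\{|t|<R\}\setminus[1,R)$ for
  some $R>1$. By Proposition~\ref{prop:limit} every exponent in the expansion
  is at least $1/L$, so $f(t)=O(|1-t|^{1/L})$ throughout the slit disc. The
  transfer theorem of \S\ref{sec:std} gives $y^{(k)}_{ij}=O(k^{-1-1/L})$. This
  proves absolute convergence and the bound on the remainder. Abel's theorem
  identifies the sum as $\hat x_{ij}/(1-z_{ij})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
  If some feasible matrix is positive on all free cells,
  Propositions~\ref{prop:half} and \ref{prop:reg} make the radius of
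  convergence of $Y(t)$ greater than 1.

  Otherwise, since the feasible set is convex, some free cell $(i,j)$ vanishes
  in every feasible matrix. Suppose that its terms decay geometrically. Then
  $y_{ij}$ is holomorphic at 1 and vanishes there, so $y_{ij}(t)=O(1-t)$. Choose
  $i',j'$ with $\hat x_{ij'}>0$ and $\hat x_{i'j}>0$. In the identity
  $y_{ij}y_{i'j'}=y_{ij'}y_{i'j}$ the right side has a positive limit, so
  $(1-t)y_{i'j'}(t)$ stays above a positive constant as $t$ increases to 1.
  This contradicts Proposition~\ref{prop:limit}: if $(i',j')$ is free then
  $y_{i'j'}$ is bounded, and if it is not then $(1-t)y_{i'j'}=x_{i'j'}\to0$.
\end{proof}

\begin{example}
  \label{ex:tri}
  Let $n=m$ and $r_i=c_j=1/n$, and fix the cells with $i>j$. The only feasible
  matrix is diagonal. With $\eta=(1-t)^{1/n}$ we have
  \[
    y_{ij}(t)=\frac{1-\eta}{nt}\,\eta^{\,j-i}.
  \]
  Indeed, this has rank one, and the corresponding $X(t)$ is a circulant whose
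  rows sum to $1/n$. Hence $y^{(k)}_{11}=\frac1n\bigl|\binom{1/n}{k+1}\bigr|$,
  which has the exact order $k^{-1-1/n}$. So the exponent in
  Theorem~\ref{th:main}(a) is attained. Splitting one row or column into
  several equal parts gives the same example for $n\neq m$.
\end{example}

\section{Bounds on the load}
\label{sec:load}

When the load is below $1/2$ we can cross the line $\re t=1$ by a distance that
does not depend on $n$ and $m$. Define
\begin{equation}
  \label{eq:V}
  V(t)=2\alpha\re t+2\alpha(1-\alpha)|t|+2\alpha^2|t|\bigl(|1-t|-|t|\bigr),
\end{equation}
and let $U$ be the open set where $2\alpha|t|<1$ and $V(t)<1$. It depends only
on $\alpha$.

\begin{lemma}
  \label{le:U}
  If the load is at most $\alpha<1/2$, there is a holomorphic family of
  solutions $Y^*(t)$ on $U$, positive for real $t$, with
  $|y^*_{ij}(t)|\leqslant 2r_ic_j/(1-2\alpha|t|)$.
\end{lemma}

By the uniqueness in Proposition~\ref{prop:half}, $Y^*(t)=Y(t)$ for all real
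$t<1$ in $U$. It remains to see how large a disc the two families cover.

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
  Put $d=(1-\alpha)|t|$. Using $2\re t=1+|t|^2-|1-t|^2$ in (\ref{eq:V}),
  \[
    V(t)=\alpha\Bigl((1+d)^2-\bigl(|1-t|-\alpha|t|\bigr)^2\Bigr).
  \]
  So $V\leqslant\alpha(1+d)^2$ always. Also $|1-t|-\alpha|t|\geqslant d-1$, so
  $V\leqslant4\alpha d$ when $d\geqslant1$.

  Let $\alpha\leqslant1/4$ and $|t|<1/(4\alpha(1-\alpha))$. If $d<1$ then
  $V<4\alpha\leqslant1$, and if $d\geqslant1$ then $V\leqslant4\alpha d<1$.
  Further, $2\alpha|t|<2/3$. Next let $1/4<\alpha\leqslant3/8$ and
  $|t|<1/(\alpha+\sqrt\alpha)$. Then $1+d<1/\sqrt\alpha$, so $V<1$, and
  $2\alpha|t|<2\sqrt\alpha/(1+\sqrt\alpha)<7/9$. In both cases the disc
  $|t|<1/\rho$ lies in $U$, and $|y^*_{ij}|\leqslant9r_ic_j$ on it. Cauchy's
  estimate gives the claim.

  For the last range let $\delta=1-2\alpha$ and $R=\sqrt{1+\delta^4}$, and let
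  $\Sigma$ be the compact convex set where $|t|\leqslant R$ and
  $\re t\geqslant1$. On $\Sigma$ we have $|t|\geqslant1$ and
  $|1-t|^2\leqslant R^2-1=\delta^4$. So by (\ref{eq:V}),
  \[
    V(t)\leqslant|t|\bigl(4\alpha(1-\alpha)+2\alpha^2|1-t|\bigr)
    \leqslant R\,(1-\delta^2/2)\leqslant1-\delta^4/4 .
  \]
  Also $2\alpha R\leqslant(1-\delta)(1+\delta^2/2)<1$. Hence $\Sigma$ has a
  convex open neighborhood $\Sigma'\subset U$, depending only on $\alpha$. The
  functions $Y$ and $Y^*$ agree on a real interval in the convex set
  $\Sigma'\cap\Omega$, and so on all of that set. Together they define a
  holomorphic function on a neighborhood of the disc $|t|\leqslant R$.

  On the part of the circle $|t|=R$ inside $\Sigma'$ we bound this function by
  Lemma~\ref{le:U}. The rest of the circle is a compact subset of $\Omega$
  depending only on $\alpha$, and there Proposition~\ref{prop:bound} applies.
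  Thus $|y_{ij}|\leqslant Cr_ic_j$ on the circle, with $C$ depending only on
  $\alpha$, and Cauchy's estimate completes the proof.
\end{proof}

\begin{example}
  \label{ex:cat}
  Take $n=m=2$ and $r=c=(\alpha,1-\alpha)$ with $\alpha\leqslant1/2$, and fix
  only the cell $(1,1)$. The load is $\alpha$. By (\ref{eq:xy}), $y=y_{12}$
  satisfies $(\alpha-y)(1-\alpha-y)=(1-t)y^2$, that is,
  $y=\alpha(1-\alpha)+ty^2$. Therefore
  \[
    y^{(k)}_{12}=\frac{1}{k+1}\binom{2k}{k}\bigl(\alpha(1-\alpha)\bigr)^{k+1},
  \]
  which has the exact order $k^{-3/2}(4\alpha(1-\alpha))^k$. So no ratio below
  $4\alpha(1-\alpha)$ is possible in Theorem~\ref{th:main}(c), and at load $1/2$
  geometric convergence can fail.
\end{example}

\section{Bounds on sums and on individual elements}
\label{sec:bounds}

Now suppose that the total of the matrix is known, but that some of the row
sums, column sums and elements are only bounded from above. Suppose also that
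we know which of these bounds the \maxent{} matrix attains. Then
Theorem~\ref{th:main} gives the matrix, as follows.

Turn the binding bounds into equalities and drop the others. Since the entropy
is strictly concave, its maximizer does not change. Merge the rows whose sums
are now unconstrained into one row, and do the same with the columns. The sums
of the merged row and column follow from the total.

A cell of the merged matrix stands for $b$ original cells, of which $e$, say,
are not fixed. Its content $x$, net of fixed elements, is best divided equally
among these $e$ cells, and then contributes $-x\ln(x/e)$ to the entropy. As $b$
is the product of a row factor and a column factor, the sum of $x\ln b$ over
all cells is determined by the row and column sums. So we may replace $e$ by
$e/b$, and after normalizing we arrive at (\ref{eq:problem}) with $z=1-e/b$.

\paragraph{Generalization}

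The 3-dimensional matrices of \cite[\S7.3]{Oik} have given sums
$\sum_jx_{ijk}$ and $\sum_ix_{ijk}$, so the sections with different $k$ are
separate problems. Theorem~\ref{th:main} applies to each of them, with any
fixed elements and without symmetry.

\section{Conclusion}

Once the row and column sums are given, one series describes the most likely
matrix, wherever the fixed elements lie. The pattern and the sums affect only
how fast it converges. Table~\ref{tab:summary} collects the results.

\begin{table}[h]
  \centering
  \begin{tabular}{|l|l|l|} \hline
    \emph{Information} & \emph{Error after $N$ terms} & \emph{Sharpness}\\ \hline
    Any consistent data & $O(N^{-1/\min(n,m)})$ & exponent attained\\
    No free cell forced to 0 & geometric & condition necessary\\
    Load $\alpha<1/2$ & geometric, uniformly in $n,m$ & fails at $1/2$\\
    Load $\alpha\leqslant1/4$ & $O\bigl((4\alpha(1-\alpha))^N\bigr)$, uniformly in $n,m$
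      & ratio attained\\ \hline
  \end{tabular}
  \caption{\label{tab:summary}Accuracy of the series (\ref{eq:series}).}
\end{table}

Two questions are left open. For $1/4<\alpha<1/2$ we have only placed the best
ratio between $4\alpha(1-\alpha)$ and the $\rho$ of Theorem~\ref{th:main}(c).
And in \S\ref{sec:bounds} we have no formula that tells which bounds are
binding.

\appendix
\section{Auxiliary results and Proofs}

\subsection{Two results from complex analysis}
\label{sec:std}

Besides the Newton--Puiseux expansion of algebraic functions
\cite[Theorem~VII.7]{FS}, we use the following.

\emph{The transfer theorem} \cite[Theorem~VI.3]{FS}. Let $R>1$, and let $f$ be
holomorphic in $\{|t|<R\}\setminus[1,R)$ with $f(t)=O(|1-t|^\gamma)$ as
$t\to1$ in this region. Then the $k$th Taylor coefficient of $f$ at 0 is
$O(k^{-1-\gamma})$.

\emph{The Earle--Hamilton theorem} \cite{EH}. If a holomorphic map sends a
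bounded domain of $\mathbb{C}^m$ into a compact subset of that domain, then it
has a unique fixed point, and the iterates of every point converge to it.

\subsection{Proofs for \S\ref{sec:complex}}

\subsubsection*{Proof of Lemma~\ref{le:gap}}

Unitary diagonal factors do not change singular values, so assume
$D_1,D_2\geqslant0$. Put $A=D_1(J-Z)D_2$, $B=D_1ZD_2$ and $\omega=1-t$. Then
$A,B$ have non-negative elements, $M=A+\omega B$, and $\re\omega>0$.

Since $A+B$ has rank at most one, it vanishes on a hyperplane
$H\subset\mathbb{R}^m$. Let $\sigma$ be the norm of $A$ restricted to $H$. On
the complexification of $H$ the norm of $A$ is still $\sigma$, and $M=tA$
there. By the min-max principle, $\sigma_2(M)\leqslant|t|\sigma$.

Choose real unit vectors $f\in\mathbb{R}^n$ and $g\in H$ with $f^TAg=\sigma$.
Then $f^TBg=-\sigma$. Taking absolute values of the coordinates, the numbers
$a=|f|^TA|g|$ and $b=|f|^TB|g|$ are both at least $\sigma$. Therefore
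\[
  \sigma_1(M)^2\geqslant|a+\omega b|^2=a^2+2ab\re\omega+b^2|\omega|^2
  \geqslant\sigma^2|1+\omega|^2=\sigma^2|2-t|^2 .
\]
The two estimates give the lemma. \qed

\subsubsection*{Proof of Proposition~\ref{prop:half}}

Let $Y$ be a solution at $t\in\Omega$. No row or column of $Y$ is zero, so
$y_{ij}=\lambda_i\mu_j$ with all the factors non-zero. Let
$\tilde X=\diag(r)^{-1/2}X\diag(c)^{-1/2}$, and let $\sqrt r,\sqrt c$ be the
unit vectors with coordinates $\sqrt{r_i},\sqrt{c_j}$. The constraints say that
$\tilde X\sqrt c=\sqrt r$ and $\tilde X^T\sqrt r=\sqrt c$. These vectors are
real, so also $\tilde X^*\sqrt r=\sqrt c$. Hence
\begin{equation}
  \label{eq:split}
  \tilde X=\sqrt r\,\sqrt c^{\,T}+X_0,\qquad X_0\sqrt c=0,\qquad X_0^*\sqrt r=0,
\end{equation}
and the non-zero singular values of $\tilde X$ are 1 and those of $X_0$. Call
$Y$ \emph{tame} if $\|X_0\|\leqslant1$ in the spectral norm. In that case
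$\sigma_1(\tilde X)=1$ and $\sigma_2(\tilde X)=\|X_0\|$. As $\tilde X$ is a
diagonal scaling of $J-tZ$, Lemma~\ref{le:gap} improves the inequality to
\begin{equation}
  \label{eq:tame}
  \|X_0\|\leqslant|\tau(t)|<1 .
\end{equation}
Let $\mathcal M$ be the set of pairs $(t,Y)$ with $t\in\Omega$ and $Y$ a tame
solution at $t$. We show that the projection $\mathcal M\to\Omega$ is a
covering map.

\emph{It is proper.} A tame solution has $|x_{ij}|\leqslant1$, and
$|1-tz_{ij}|\geqslant\min(1,1-\re t)$. So $Y$ is bounded when $t$ ranges over a
compact subset of $\Omega$. A limit of tame solutions has rank at most one and
satisfies the constraints, so it is again a tame solution.

\emph{It is a local homeomorphism.} The rank one matrices without zero elements
form a complex manifold of dimension $n+m-1$. The pairs of row and column sums
with equal totals form a space of the same dimension. Consider the map from the
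first to the second given by (\ref{eq:xy}), at a tame solution. A variation
$f_i$ of $\ln\lambda_i$ and $g_j$ of $\ln\mu_j$ is in the kernel of its
derivative if
\[
  r_if_i+\sum_jx_{ij}g_j=0,\qquad c_jg_j+\sum_ix_{ij}f_i=0
  \qquad\text{for all } i,j.
\]
Let $f_0,g_0$ be the components of $(\sqrt{r_i}f_i)$ and $(\sqrt{c_j}g_j)$
orthogonal to $\sqrt r$ and $\sqrt c$. By (\ref{eq:split}), $f_0=-X_0g_0$ and
$g_0=-X_0^Tf_0$, so both vanish by (\ref{eq:tame}). Thus $f_i=-g_j$ is a
constant, and such a variation does not change $Y$. The derivative is therefore
invertible. By the implicit function theorem, the solutions near $(t,Y)$ form
the graph of a holomorphic function of $t$. They are tame, because the
inequality $\|X_0\|<1$ persists.

A proper local homeomorphism to the connected manifold $\Omega$ is a covering.
The fiber over $t=0$ is the single tame solution $rc^T$, so $\mathcal M$ is the
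graph of a holomorphic function $Y(t)$ on $\Omega$. Near each of its points
this graph coincides with the algebraic set of all pairs $(t,Y)$ satisfying the
constraints and the rank condition. So it lies on an algebraic curve, and the
$y_{ij}$ are algebraic functions.

For real $t$ the conjugate of $Y(t)$ is also a tame solution, so $Y(t)$ is
real. Its elements never vanish and are positive at $t=0$, so they are positive
for all $t<1$. Finally, let $Y,Y'$ be positive solutions at the same $t<1$.
Then $\sum_{i,j}(x_{ij}-x'_{ij})\ln(y_{ij}/y'_{ij})=0$, since the logarithm is a
row term plus a column term. Each summand is non-negative, so $Y=Y'$. \qed

\subsubsection*{Proof of Proposition~\ref{prop:bound}}

Write $y_{ij}(t)=\lambda_i\mu_j$. We claim that
\begin{equation}
  \label{eq:nonzero}
  \sum_j(1-t\theta_j)\mu_j\neq0\qquad\text{for every }\theta\in[0,1]^m .
\end{equation}
Suppose that the sum vanishes. Append to $\tilde X$ the row with elements
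$\kappa(1-t\theta_j)\mu_j/\sqrt{c_j}$, where $\kappa\geqslant0$. The new row
annihilates $\sqrt c$, so the enlarged matrix still splits as in
(\ref{eq:split}), with $(\sqrt r,0)$ in place of $\sqrt r$. The norm of its
second summand is below 1 for $\kappa=0$ and tends to infinity with $\kappa$.
So for some $\kappa$ we have $\sigma_1=\sigma_2=1$. This contradicts
Lemma~\ref{le:gap} for the matrix $Z$ with the row $\theta$ appended, and
proves (\ref{eq:nonzero}). The same argument applies to the $\lambda_i$.

Taking $\theta=0$ shows that the total $K$ of $Y$ never vanishes. So
$y_{ij}=Ka_ib_j$, where $a_i=p_i/K$ and $b_j=q_j/K$ are holomorphic on $\Omega$
and each sum to 1. By (\ref{eq:nonzero}), $h=t\sum_j\theta_jb_j$ never equals 1.
It never equals a real number $h_0>1$ either, as we see by using $\theta/h_0$.
Hence $\sqrt{1-h}$ is holomorphic on $\Omega$, has positive real part, and
equals 1 at $t=0$. The Schwarz lemma in the variable $\tau$ gives
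\[
  \Gamma^{-1}\leqslant|1-h|\leqslant\Gamma ,
\]
and the same holds for sums formed with the $a_i$.

In particular $|t\sum_{i\in I}a_i|\leqslant2\Gamma$ for every set of rows $I$.
Separating the signs of the real and imaginary parts, we get
$|t|\sum_i|a_i|\leqslant8\Gamma$. With $h_i=t\sum_jz_{ij}b_j$ and
$h'_j=t\sum_iz_{ij}a_i$, the constraints read $r_i=Ka_i(1-h_i)$ and
$c_j=Kb_j(1-h'_j)$. Summing the first over $i$ gives $1/K=\sum_ia_i(1-h_i)$, so
$|t/K|\leqslant8\Gamma^2$. Therefore
\[
  |t\,y_{ij}|=\frac{|t|\,r_ic_j}{|K|\,|1-h_i|\,|1-h'_j|}\leqslant8\Gamma^4r_ic_j,
\]
as claimed. \qed

\subsection{Proofs for \S\ref{sec:conv}}

\subsubsection*{Proof of Proposition~\ref{prop:limit}}

A \emph{cycle} is a matrix supported on a simple cycle of the complete
bipartite graph of rows and columns, with elements alternately $+1$ and $-1$.
It has $\ell\leqslant L$ cells of each sign. We write $\prod_+$ and $\prod_-$
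for products over these cells. Since $Y(t)$ has rank one,
$\prod_+y_{ij}=\prod_-y_{ij}$.

Let $0\leqslant t<1$ and $D=X(t)-\hat X$, and assume $D\neq0$. The rows and
columns of $D$ sum to 0. By repeatedly subtracting the largest possible
multiple of a cycle whose signs agree with those of $D$, we write $D$ as a
positive combination of at most $nm$ such cycles. So with
$\epsilon=\max|d_{ij}|/(nm)\leqslant1$, there is a cycle with
$d_{ij}\geqslant\epsilon$ on its plus cells and $d_{ij}\leqslant-\epsilon$ on
its minus cells. On the minus cells $\hat x_{ij}>0$, so they are free, and
$y_{ij}\leqslant1/(1-z_{ij})$ there. The constants below depend only on the
data.

Suppose first that some plus cell is not free. On that cell
$y_{ij}=x_{ij}/(1-t)$, and on every cell $y_{ij}\geqslant x_{ij}$. Hence
\[
  \frac{\epsilon^{L}}{1-t}\leqslant\frac{\epsilon^{\ell}}{1-t}
  \leqslant{\prod}_+y_{ij}={\prod}_-y_{ij}=O(1),
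\]
and $\epsilon=O((1-t)^{1/L})$.

Suppose next that all the plus cells are free. Then adding a small positive
multiple of the cycle to $\hat X$ keeps it feasible. If $\hat X$ vanished on a
plus cell, this would increase the objective in (\ref{eq:problem}), since
$-x\ln x$ has infinite slope at 0. So $\hat X$ is positive on the whole cycle
and the objective is stationary along it:
$\prod_+\hat x_{ij}/(1-z_{ij})=\prod_-\hat x_{ij}/(1-z_{ij})$. Comparing this
with the identity for $Y(t)$,
\[
  \frac{\prod_+x_{ij}/\hat x_{ij}}{\prod_-x_{ij}/\hat x_{ij}}
  =\frac{\prod_+(1-tz_{ij})/(1-z_{ij})}{\prod_-(1-tz_{ij})/(1-z_{ij})}=1+O(1-t).
\]
The left side is at least $1+\epsilon$, because $\hat x_{ij}\leqslant1$. So
here $\epsilon=O(1-t)$. \qed

\subsubsection*{Proof of Proposition~\ref{prop:reg}}

For $\theta=(\phi,\psi)\in\mathbb{R}^{n+m}$ define
\[
  F(\theta)=\sum_{i,j}(1-z_{ij})e^{\phi_i-\psi_j}-\sum_ir_i\phi_i+\sum_jc_j\psi_j,
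  \qquad G(\theta)=\sum_{i,j}z_{ij}e^{\phi_i-\psi_j}.
\]
With $\omega=1-t$, the matrix $(e^{\phi_i-\psi_j})$ is a solution at $t$ exactly
when $\nabla(F+\omega G)=0$. By the hypothesis and the infinite slope of
$-x\ln x$, the matrix $\hat X$ is positive on all free cells. Its Lagrange
multipliers then provide a critical point of $F$.

The free cells form a bipartite graph, which need not be connected. Let
$\mathcal N$ be the space of vectors that are constant on each component, and
let $\mathcal N_0$ be its subspace orthogonal to the all-ones vector. By
consistency, each component contains a row and a column, and its row and column
totals are equal. So $F$ is invariant under translation by $\mathcal N$. Its
Hessian is positive definite on $\mathcal N^\perp$.

Every cell joining two different components has $z_{ij}=1$. So on a coset of
$\mathcal N_0$ the function $G$ is a constant plus a sum of terms
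$\kappa_{AB}e^{\theta_A-\theta_B}$, with $\kappa_{AB}>0$, one for each ordered
pair of distinct components; here $\theta_A$ is the shift applied to component
$A$. Such a function attains its minimum and has a positive definite Hessian on
the coset. We can therefore choose a critical point $\theta^0$ of $F$ that
minimizes $G$ on $\theta^0+\mathcal N_0$.

For $\theta\in\theta^0+(\mathcal N^\perp\oplus\mathcal N_0)$ consider the system
\[
  \Pi_{\mathcal N^\perp}\nabla(F+\omega G)=0,\qquad \Pi_{\mathcal N_0}\nabla G=0,
\]
where $\Pi$ denotes orthogonal projection. It holds at $\theta=\theta^0$,
$\omega=0$. There its Jacobian in $\theta$ is block triangular, with the two
positive definite Hessians on the diagonal. The implicit function theorem gives
a solution $\theta(\omega)$, holomorphic near 0 and real for real $\omega$.
Since $\nabla F$ is orthogonal to $\mathcal N$ and $\nabla G$ is orthogonal to
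the all-ones vector, this solution satisfies $\nabla(F+\omega G)=0$. For small
$\omega>0$ it yields a positive solution at $t=1-\omega$, which is $Y(t)$ by
Proposition~\ref{prop:half}. So it provides the extension. \qed

\subsection{Proofs for \S\ref{sec:load}}

\subsubsection*{Proof of Lemma~\ref{le:U}}

Let $\Delta=\{b:|b-1|<1\}$, which is also the set of $b\neq0$ with
$\re(1/b)>1/2$. For $t\in U$ and $b\in\bar\Delta^m$ define
\[
  g_i=\Bigl(1-t\sum_jz_{ij}c_jb_j\Bigr)^{-1},\qquad
  \Phi_j(b)=\Bigl(\sum_ir_i(1-tz_{ij})g_i\Bigr)^{-1}.
\]
We show that $\Phi$ is well defined and maps $\bar\Delta^m$ into $\Delta^m$.

The set $\bar\Delta$ is convex and contains 0, so by (\ref{eq:load}) the sum
$\sum_jz_{ij}c_jb_j$ lies in $\alpha\bar\Delta$. Hence $1/g_i$ lies in the
closed disc with center $1-\alpha t$ and radius $\alpha|t|$. In particular
$|g_i|\leqslant1/(1-2\alpha|t|)$. Put $E=1-2\alpha\re t>0$. Inverting the disc,
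$g_i$ lies in the closed disc with center $(1-\alpha\bar t)/E$ and radius
$\alpha|t|/E$. Consequently
\begin{align*}
  \re g_i&\geqslant A:=\bigl(1-\alpha\re t-\alpha|t|\bigr)/E,\\
  \re\bigl((1-t)g_i\bigr)&\geqslant
  B:=\bigl(1-(1+\alpha)\re t+\alpha|t|^2-\alpha|t|\,|1-t|\bigr)/E .
\end{align*}
Write $1-tz_{ij}=(1-z_{ij})+z_{ij}(1-t)$, and let
$\gamma_j=\sum_ir_iz_{ij}\in[0,\alpha]$. Then
$\re(1/\Phi_j)\geqslant(1-\gamma_j)A+\gamma_jB$. This bound is affine in
$\gamma_j$, and its values at the two ends of the interval are
\[
  A=\frac12+\frac{1-2\alpha|t|}{2E},\qquad
  (1-\alpha)A+\alpha B=\frac12+\frac{1-V(t)}{2E}.
\]
Both exceed $1/2$ on $U$. So $\Phi(\bar\Delta^m)$ is a compact subset of
$\Delta^m$.

By the Earle--Hamilton theorem, the iterates of $(1,\ldots,1)$ under $\Phi$
converge to a fixed point $b(t)$. These iterates are holomorphic in $t\in U$ and
uniformly bounded, so $b(t)$ is holomorphic. Set $y^*_{ij}=r_ic_jg_ib_j$. The
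stated bound follows from $|b_j|\leqslant2$. For real $t$ the $b_j$ and $g_i$
are real, and hence positive.

It remains to check the constraints. The equation $b=\Phi(b)$ says that the
column sums of the matrix (\ref{eq:xy}) are the $c_j$. With
$\beta=\sum_jc_jb_j$, its $i$th row sums to $r_i+(\beta-1)r_ig_i$. The row sums
and the column sums have the same total, so $(\beta-1)\sum_ir_ig_i=0$. Since
$\re g_i>1/2$, we get $\beta=1$, and the row sums are the $r_i$. \qed

\end{document}
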